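# Efficiency of summary-free approximate Bayesian computation for regular and singular Liebscher copulas

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a Liebscher copula is difficult to evaluate, and for comonotonic factors the model is not even dominated. Arbel, Crispino and Girard therefore proposed approximate Bayesian computation (ABC) based on a distance between whole samples. We prove that, with a distance of kernel type, this approach loses no information asymptotically. In identifiable models that are differentiable in quadratic mean, the ABC posterior satisfies the Bernstein–von Mises theorem with the efficient centre and covariance, uniformly over small tolerances. With $p$ parameters, it suffices to retain a fraction $o(n^{-p/2})$ of polynomially many simulations, and no rejection rule can succeed with a larger fraction. For comonotonic-based Liebscher copulas in any dimension, Cramér–von Mises ABC selects the number of factors consistently. It locates the singular curves faster than $n^{-1/2}$ and estimates the other parameters as efficiently as if these curves were known. The main tool is a maximal inequality for the Gaussian measure of shifted balls.

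## 1. Introduction

Let $U_1,\dots,U_n$ be independent observations from a $d$-variate copula. Extending an idea of Khoudraji [10], Liebscher [14] obtained asymmetric copulas by multiplying given copulas $C_1,\dots,C_K$. With power distortions, his construction reads

$$\tilde C(u)=\prod_{k=1}^K C_k\big(u_1^{\theta_{1k}},\dots,u_d^{\theta_{dk}}\big),\qquad \theta_{jk}\ge 0,\quad \sum_{k=1}^K\theta_{jk}=1. \tag{1}$$

These copulas are easy to simulate and hard to differentiate. When the factors are comonotonic, they put mass on curves that move with the parameter.

Arbel, Crispino and Girard [1] estimate both $K$ and $\theta$ by ABC. They draw $M'$ parameters from a prior, simulate a sample from each, and keep the $M$ parameters whose samples are closest to the data. No summary statistic has to be chosen. Their evidence is numerical, and their comparison with maximum likelihood shows a bias. This raises two questions. Can such a procedure be as accurate as likelihood inference? What does it recover in the singular model, where $K$ is unknown?

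We answer both questions for distances of kernel type.

1. In regular models, the ABC posterior has the same Gaussian limit as the exact posterior (Theorem 1). This result is not restricted to copulas.
2. In the comonotonic-based model, under the prior of [1], ABC finds $K$ and attains the information bound of the submodel in which $K$ and the singular curves are given (Theorem 2).
3. Both conclusions hold for the quantile algorithm as soon as $M/M'=o(n^{-p/2})$ (Corollary 1). In regular models this condition is necessary, whatever distance or summary is used (Proposition 5).

Our distances include the Cramér–von Mises distance, its one-dimensional version along the Hilbert curve, the energy distance [18] and the usual maximum mean discrepancies [19]. The particular distance used in [1] is the Euclidean cost of the Hilbert matching [2]. It is not of kernel type, and only our necessary condition applies to it.

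For a fixed vector of summaries, the limit theory of ABC is due to Frazier, Martin, Robert and Rousseau [9] and to Li and Fearnhead [13]. The acceptance rate $n^{-p/2}$ appears there, but the limit retains only the information in the summaries. Without summaries, contraction rates are given in [2, 12]; see [17] for nonparametric minimax rates. Limit shapes for a discrepancy learned by classification are studied in [26], and ABC model choice in [16, 28].

The closest work is that of Frazier [8]. Under a high-level local limit condition (his Assumption 4.8), he obtains a Gaussian limit centred at the minimum distance estimator, and deduces efficiency for a smoothed Hellinger distance. We need no such condition and no density estimate. Moreover, the centre in Theorem 1 is efficient even when the minimum distance estimator is not, so the hypotheses of [8] cannot all hold in that case.

The difficulty is that efficiency requires a tolerance far below the sampling noise. One must then compare probabilities of very small balls in infinite dimension. Lebesgue's differentiation theorem fails for some Gaussian measures on Hilbert space [21], and Tišer's positive result [24] requires rapidly decreasing eigenvalues. We show that Gaussian likelihood ratios can be differentiated without any such restriction.

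Section 2 contains this result and treats regular models. Section 3 is devoted to the comonotonic-based copula, and Section 4 to the algorithm. Section 5 concludes. All proofs are in the appendices.

## 2. Properties of the ABC posterior

### 2.1. Distances and tolerances

We identify a copula with its probability measure and write $P_0$ for the true law. Let $\mathbb H$ be a separable Hilbert space and $\Phi:[0,1]^d\to\mathbb H$ a measurable map with $\|\Phi\|\le1$. Set

$$\mu(P)=\int\Phi\,dP,\qquad \rho(P,Q)=\|\mu(P)-\mu(Q)\|.$$

We assume throughout:

- **(D1)** $\mu$ is injective on probability measures.
- **(D2)** For some $b>0$, the image of $\Phi$ can be covered by $O(r^{-2/b})$ balls of radius $r$, as $r\to0$.

**Example 1.** The map $\Phi(x)=\mathbf 1\{x\le\cdot\}\in L^2([0,1]^d)$ gives the Cramér–von Mises distance, that is, the $L^2$ distance between distribution functions. It satisfies (D2) because $\|\Phi(x)-\Phi(y)\|^2\le|x-y|_1$.

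One may instead replace each point by its position along the Hilbert curve and use the same distance on $[0,1]$. This requires only a sort, in any dimension. The energy distance and the Gaussian maximum mean discrepancy also satisfy (D1) and (D2), after rescaling.

Let $\hat P_n$ be the empirical measure of the data, and $\hat Q_n$ that of $n$ simulated points from $P$. Given a prior $\Pi$, define

$$a_n(P,\epsilon)=\Pr\{\rho(\hat Q_n,\hat P_n)\le\epsilon\mid \hat P_n\},\qquad \alpha_n(\epsilon)=\int a_n(P,\epsilon)\,\Pi(dP).$$

The ABC posterior is $\Pi_\epsilon(dP)=a_n(P,\epsilon)\Pi(dP)/\alpha_n(\epsilon)$. Our results are uniform over

$$\mathcal E_n=[\,n^{-1/2-\delta},\ \eta_n n^{-1/2}\,],$$

where $\delta>0$ is a small constant and $\eta_n\to0$ arbitrarily slowly. Tolerances chosen from the data are thus covered. The lower endpoint is a mild restriction, since the acceptance rate there decreases faster than every power of $n$; see (A.9).

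### 2.2. Small balls of Gaussian measures

Assume that $P_0$ is not finitely supported, as is the case for every copula. Let $L_0^2(P_0)$ be the space of centred square-integrable functions, and put $Tf=\int f\Phi\,dP_0$. By (D1), $T$ is injective on $L^2_0(P_0)$. The covariance operator $\Sigma=TT^*$ of $\Phi(U_1)$ therefore has infinite rank, and its trace is at most one.

Let $\lambda_1\ge\lambda_2\ge\dots>0$ be its nonzero eigenvalues and $e_i$ the eigenvectors. For $y\in\mathbb H$, write $y_i=\langle y,e_i\rangle/\sqrt{\lambda_i}$. The Cameron–Martin space of $\gamma=N(0,\Sigma)$ is the range $\mathbb H_0$ of $T$. For $\xi=Tf$, set

$$|\xi|_0^2=\sum_i\xi_i^2=\int f^2dP_0,\qquad \Lambda_\xi(x)=\sum_i\xi_ix_i .$$

The last series converges for $\gamma$-almost every $x$. We refer to [5] for standard facts on Gaussian measures. Finally, let

$$G(y,\eta)=\gamma\{z:\|z-y\|\le\eta\},\qquad q_s(y)=\tfrac12\big\langle y,(\Sigma+s^{-1}\mathrm{Id})^{-1}y\big\rangle .$$

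**Proposition 1.** *Let $\gamma$ be any centred Gaussian measure of infinite rank on $\mathbb H$. For $\gamma$-almost every $x$, there is a positive nonincreasing function $s=s(\eta)$, tending to infinity as $\eta\to0$, such that*

$$\frac{G(y,\eta)}{G(x,\eta)}\le A(x)\exp\{q_s(x)-q_s(y)\}\qquad\text{for all }y\in\mathbb H,\ \eta>0. \tag{2}$$

*Here $A(x)^2=12\,(1+2\sup_N N^{-1}\sum_{i\le N}x_i^2)<\infty$.*

The right-hand side of (2) involves a regularized inverse of $\Sigma$, although the balls are defined without reference to $\Sigma$. Such inverses give the efficient weighting of a continuum of moment conditions [7]. The rejection step supplies this weighting without estimating it.

From now on, $W\sim\gamma$ and $R(\xi,\eta)=G(W-\xi,\eta)/G(W,\eta)$.

**Proposition 2.** *Let $\eta_n\to0$.*

*(i) Maximal inequality. For deterministic finite measures $\nu_n$ on $\mathbb H$,*

$$\sup_{\eta\le\eta_n}\int R(\xi,\eta)\,\nu_n(d\xi)=O_P(1)\int e^{-\|\xi\|^2/8}\,\nu_n(d\xi),$$

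*where the $O_P(1)$ term is uniform in the choice of $(\nu_n)$.*

*(ii) Regular shifts. If $\xi^{(n)}\to\xi$ in $\mathbb H_0$, then, in probability,*

$$\sup_{\eta\le\eta_n}\big|\ln R(\xi^{(n)},\eta)-\Lambda_\xi(W)+|\xi|_0^2/2\big|\to0 .$$

*(iii) General linear shifts. Let $D:\mathbb R^p\to\mathbb H$ be linear and injective, and $\mathcal V=\{h:Dh\in\mathbb H_0\}$. Let $\nu_\eta$ be the probability measure with density proportional to $G(W-Dh,\eta)$. Almost surely, as $\eta\to0$, $\nu_\eta$ converges weakly to the Gaussian law $N_W$ on $\mathcal V$ with density proportional to $\exp\{\Lambda_{Dh}(W)-|Dh|_0^2/2\}$.*

### 2.3. Regular models

Consider a model $\{P_\theta:\theta\in\Theta\subset\mathbb R^p\}$ on $[0,1]^d$, with $P_0=P_{\theta_0}$ and $\theta_0$ interior. Assume:

- **(R1)** The model is differentiable in quadratic mean at $\theta_0$, with score $\dot\ell$ and nonsingular Fisher information $I$.
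- **(R2)** For every $r>0$, $\inf_{|\theta-\theta_0|>r}\rho(P_\theta,P_0)>0$.
- **(R3)** The prior has a density $\pi$ that is continuous and positive at $\theta_0$.

Let $\Delta_n=n^{-1/2}\sum_{m\le n}\dot\ell(U_m)$. Denote by $\Pi_\epsilon^{\rm loc}$ the law of $\sqrt n(\theta-\theta_0)$ under $\Pi_\epsilon$.

**Theorem 1.** *Under (R1)–(R3), there is $\delta>0$ such that, for every $\eta_n\to0$,*

$$\sup_{\epsilon\in\mathcal E_n}\big\|\Pi^{\rm loc}_\epsilon-N(I^{-1}\Delta_n,I^{-1})\big\|_{\rm TV}\to0\quad\text{in probability.}$$

This is the limit in the classical Bernstein–von Mises theorem [25, Theorem 10.1]. The densities and the score may be unbounded or discontinuous.

**Example 2 (Clayton and independence factors).** The model compared with maximum likelihood in [1, Section 4.3] can be written

$$C(u,v)=uv\,\{1-(1-u^{\beta_1\vartheta})(1-v^{\beta_2\vartheta})\}^{-1/\vartheta}.$$

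Take $(\beta_1,\beta_2,\vartheta)\in[0,1]^2\times[\vartheta_-,\vartheta_+]$ with $\vartheta_->0$, and an interior true value.

An observation is the componentwise maximum of two independent latent pairs. Their joint density is smooth in the parameters, and its score is locally bounded by an affine function of the absolute logarithms of the four coordinates. These logarithms are exponentially distributed. The latent model is thus differentiable in quadratic mean [25, Lemma 7.6], and this property passes to the observations [11].

The derivative of $\ln\{C(u,v)/(uv)\}$ in $v$ at $v=1$ is $-\beta_2(1-u^{\beta_1\vartheta})$. This function and its symmetric counterpart determine the parameters, and their derivative in the parameters is injective. Hence $I$ is nonsingular, (R2) holds by compactness, and Theorem 1 applies to any prior satisfying (R3).

## 3. The comonotonic-based Liebscher copula

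In this section, $d\ge2$ and $\rho$ is the Cramér–von Mises distance. With comonotonic factors, (1) becomes

$$C_\theta(u)=e^{-L_\theta(x)},\qquad L_\theta(x)=\sum_{k=1}^K\max_j\theta_{jk}x_j,\qquad x_j=-\ln u_j. \tag{3}$$

It is the law of the vector with coordinates $\exp(-\min_kE_k/\theta_{jk})$, where the $E_k$ are independent standard exponential variables. For $d=2$, it has singular components on the curves $v=u^{r_k}$, where $r_k=\theta_{1k}/\theta_{2k}$ [1, Proposition 6].

The true matrix $\theta_0$ has $K_0\ge2$ columns $\theta^0_k$. We assume that they have positive entries and that no two are proportional. Put $C_0=C_{\theta_0}$ and $p=d(K_0-1)$.

We use the stick-breaking prior of [1]. Given $K$,

$$\theta_{jk}=a_{jk}\prod_{i<k}(1-a_{ji}),$$

where $a_{jK}=1$ and the other $a_{jk}$ are independent and uniform on $(0,1)$. The law of $K$ is arbitrary, provided that it charges $K_0$. In particular, it may be the Zipf law of [1].

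### 3.1. Local geometry

Identify $\mathbb R^p$ with the $d\times K_0$ matrices whose rows sum to zero. Let

$$\mathcal V=\{h\in\mathbb R^p:\ \text{each column } h_k \text{ equals } t_k\theta_k^0\text{ for some }t_k\in\mathbb R\}.$$

These perturbations leave the singular curves fixed. The dimension of $\mathcal V$ is $K_0-\operatorname{rank}\theta_0$, which is $K_0-2$ when $d=2$.

**Proposition 3.** *(i) There is an injective linear map $D:\mathbb R^p\to\mathbb H$ such that*

$$\|C_{\theta_0+h}-C_0-Dh\|=O(|h|^{3/2}).$$

*(ii) One has $Dh\in\mathbb H_0$ if and only if $h\in\mathcal V$. The submodel $\theta_0+\mathcal V$ is differentiable in quadratic mean at $\theta_0$. Its score in the direction $h$ is $\dot\ell_h=\sum_kt_k\{1-\mathrm E(E_k\mid U)\}$, and $Dh=T\dot\ell_h$.*

Every model with $K>K_0$ contains the true copula, because a column can be split or set to zero. As for overfitted mixtures [23], such models have to be eliminated through their prior mass.

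**Proposition 4.** *With $\kappa=1/(d+2)$, one has $\Pi\{K\ne K_0,\ \rho(C_\theta,C_0)\le r\}=O(r^{p+\kappa})$.*

### 3.2. Limit of the ABC posterior

Let $J$ be a matrix whose columns form a basis of $\mathcal V$. Let $I$ and $\Delta_n$ be the Fisher information and the normalized score sum of the submodel $t\mapsto\theta_0+Jt$. By Proposition 3, $I$ is nonsingular.

On the event $K=K_0$, order the columns of $\theta$ so as to minimize $|\theta-\theta_0|$. Let $\Pi^{\rm loc}_\epsilon$ be the law of $\sqrt n(\theta-\theta_0)$ under $\Pi_\epsilon(\cdot\mid K=K_0)$. Write $d_{\rm BL}$ for the bounded Lipschitz distance.

**Theorem 2.** *There is $\delta>0$ such that, for every $\eta_n\to0$,*

$$\sup_{\epsilon\in\mathcal E_n}\Pi_\epsilon(K\ne K_0)\to0,\qquad \sup_{\epsilon\in\mathcal E_n}d_{\rm BL}\big\{\Pi_\epsilon^{\rm loc},\,N(JI^{-1}\Delta_n,\ JI^{-1}J^{\top})\big\}\to0$$

*in probability. If $\mathcal V=\{0\}$, the limit is the point mass at zero.*

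The limit is carried by $\mathcal V$. For $d=2$, the exponents $r_k$ are therefore recovered with error $o_P(n^{-1/2})$. Along $\mathcal V$, the centre and covariance are the efficient ones for a statistician who knows $K_0$ and all the singular curves.

## 4. Bayesian inference with finitely many simulations

### 4.1. The quantile algorithm

The following is Algorithm 3 of [1], with $\rho$ as the distance.

1. Draw $M'$ independent parameters from $\Pi$, and a sample of size $n$ from each.
2. Compute the distance from each sample to the data.
3. Keep the $M$ parameters with the smallest distances, breaking ties with independent uniform marks.

Condition on the data and on the distance and mark of the $(M+1)$th closest sample. The retained parameters, listed in order of simulation, are then independent with a common law $\Pi^*$; see [3].

**Corollary 1.** *Assume that $M'=O(n^B)$ for some $B$, and that $M/M'=o(n^{-p/2})$. Then the conclusions of Theorems 1 and 2 hold with $\Pi^*$ in place of $\Pi_\epsilon$.*

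If also $M\to\infty$, the coordinatewise median $\hat\theta$ of the retained parameters satisfies $\sqrt n(\hat\theta-\theta_0)=I^{-1}\Delta_n+o_P(1)$ in a regular model. The credible intervals formed from their quantiles have asymptotically correct coverage.

### 4.2. Comparison with other rejection rules

A *rejection rule* draws $\theta$ from the prior, simulates a sample of size $n$ from $P_\theta$, and accepts with a probability that is a function of that sample. This function may depend in any way on the data and on auxiliary randomness. Let $\alpha_n$ be the resulting acceptance rate.

**Proposition 5.** *Assume (R1) and (R3). Suppose that the total variation distance between the law of the accepted $\sqrt n(\theta-\theta_0)$ and $N(I^{-1}\Delta_n,I^{-1})$ tends to zero in probability. Then $n^{p/2}\alpha_n\to0$ in probability.*

Thus even the maximum likelihood estimator, used as a summary, cannot improve the condition on $M/M'$ in Corollary 1. In Example 2 this condition reads $M/M'=o(n^{-3/2})$. Retaining a fixed percentage of the simulations cannot reproduce likelihood inference, which is consistent with the discrepancy reported in [1].

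## 5. Conclusion

With a distance of kernel type, summary-free ABC is efficient in regular models, at the smallest order of simulation cost available to rejection from the prior. With the Cramér–von Mises distance, it also adapts to the number and position of the singular components of a comonotonic-based Liebscher copula.

These are first-order results, and they give no rate of convergence to the limit. As in [1], the margins are taken as known. Misspecified models and the Euclidean Hilbert matching cost remain open.

## Appendix A. Proofs of main results

**Proof of Proposition 1.** Gaussian measures are log-concave [6], so $G$ is jointly log-concave in $(y,\eta)$. As $G$ is nondecreasing in $\eta$, the map $t\mapsto G(y,\sqrt{2t})$ is log-concave too.

For $Z\sim\gamma$, one has $\mathrm E e^{-s\|Z-y\|^2/2}=c_se^{-q_s(y)}$, where $c_s=\prod_i(1+s\lambda_i)^{-1/2}$. Let $Z'$ have law proportional to $e^{-s\|z-y\|^2/2}\gamma(dz)$, and let $E$ be an independent standard exponential variable. Then $s\|Z'-y\|^2/2+E$ has the log-concave density

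$$f_y(t)=c_s^{-1}e^{q_s(y)-t}\,G\big(y,\sqrt{2t/s}\big),\qquad t>0.$$

Put $\omega_i=\omega_i(s)=s\lambda_i/(1+s\lambda_i)$. The variables $\sqrt{s\lambda_i}\,(Z'_i-y_i)$ are independent and Gaussian, with variance $\omega_i$ and squared mean $\omega_i(1-\omega_i)y_i^2$. The variance of $f_y$ is therefore

$$\sigma_y^2=1+\tfrac12\sum_i\omega_i^2+\sum_i\omega_i^2(1-\omega_i)y_i^2 .$$

Since $\omega_i^2$ is nonincreasing in $i$, summation by parts gives $12\,\sigma_x^2/\sigma_y^2\le A(x)^2$. The law of large numbers shows that $A(x)<\infty$ almost everywhere.

Take $x$ in the support of $\gamma$. The function $t\mapsto\ln G(x,\sqrt{2t})$ is finite, concave and strictly increasing, and it tends to $-\infty$ at zero. Let $s=s(\eta)$ be its right derivative at $\eta^2/2$. This function has the stated properties, and with this choice $f_x$ attains its maximum at $t^*=s\eta^2/2$.

A log-concave density of variance $\sigma^2$ has its supremum between $1/(\sqrt{12}\,\sigma)$ and $1/\sigma$ [4]. Hence

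$$\frac{G(y,\eta)}{G(x,\eta)}=e^{q_s(x)-q_s(y)}\frac{f_y(t^*)}{f_x(t^*)}\le\sqrt{12}\,\frac{\sigma_x}{\sigma_y}\,e^{q_s(x)-q_s(y)},$$

which proves (2). ∎

**Proof of Proposition 2.** Let $\xi^\perp$ be the projection of $\xi$ on the kernel of $\Sigma$. Then

$$q_s(W)-q_s(W-\xi)=\sum_i\omega_i(s)\big(\xi_iW_i-\xi_i^2/2\big)-s\|\xi^\perp\|^2/2. \tag{A.1}$$

The series converges absolutely, since $\omega_i\le s\lambda_i$.

(i) With probability tending to one, $s(\eta)\ge1$ for all $\eta\le\eta_n$. For $s\ge1$,

$$\omega_i(s)=\omega_i(1)+b_iv_i,\qquad b_i=(1-1/s)\,\omega_i(s),\qquad v_i=1/(1+\lambda_i).$$

Because $\|y\|^2/4\le q_1(y)\le\|y\|^2/2$, we have $q_1(W)-q_1(W-\xi)\le\|W\|^2-\|\xi\|^2/8$. Thus (2) and (A.1) give

$$R(\xi,\eta)\le A(W)\,e^{\|W\|^2-\|\xi\|^2/8}\exp\Big\{\sum_ib_iv_i(\xi_iW_i-\xi_i^2/2)\Big\}.$$

Let $S_N(\xi)=\sum_{i\le N}v_i(\xi_iW_i-\xi_i^2/2)$, with $S_0=0$. The $b_i$ are nonincreasing and lie in $[0,1]$. So each partial sum of the last series is a convex combination of the $S_N(\xi)$, with weights that do not depend on $\xi$. Jensen's inequality and Fatou's lemma yield

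$$\sup_{\eta\le\eta_n}\int R(\xi,\eta)\,\nu_n(d\xi)\le A(W)e^{\|W\|^2}\sup_{N\ge0}\int e^{S_N(\xi)-\|\xi\|^2/8}\,\nu_n(d\xi).$$

As $v_i\in[0,1]$, the integrals on the right form a nonnegative supermartingale in $N$. Its supremum exceeds $t$ times its initial value with probability at most $1/t$. This proves (i).

(ii) Let $\xi\in\mathbb H_0$. Given $W$, let $\mathrm E_\eta$ denote expectation for $Z\sim\gamma$ conditioned on $\|Z-W\|\le\eta$. Put $Y=\Lambda_\xi(Z)-\Lambda_\xi(W)$. By the Cameron–Martin formula, (2) and (A.1), for all real $t$,

$$\mathrm E_\eta e^{tY}=R(t\xi,\eta)\,e^{t^2|\xi|_0^2/2-t\Lambda_\xi(W)}\le A(W)\exp\Big\{\sum_i(1-\omega_i)\big(t^2\xi_i^2/2-t\xi_iW_i\big)\Big\}. \tag{A.2}$$

For $t\ge1$, Jensen's inequality places $\ln \mathrm E_\eta e^Y$ between $-t^{-1}\ln \mathrm E_\eta e^{-tY}$ and $t^{-1}\ln \mathrm E_\eta e^{tY}$. Therefore

$$\Big|\ln R(\xi,\eta)-\Lambda_\xi(W)+\frac{|\xi|_0^2}2\Big|\le\frac{\ln A(W)}t+\frac t2\sum_i(1-\omega_i)\xi_i^2+\Big|\sum_i(1-\omega_i)\xi_iW_i\Big|. \tag{A.3}$$

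For fixed $m$, the terms with $i\le m$ vanish as $s\to\infty$. By summation by parts, the terms with $i>m$ in the last sum contribute at most

$$2\sup_{N>m}\Big|\sum_{m<i\le N}\xi_iW_i\Big|. \tag{A.4}$$

By Doob's inequality, (A.4) has $L^2$ norm at most $4(\sum_{i>m}\xi_i^2)^{1/2}$. Apply these bounds to $\xi^{(n)}$, and let $n$, then $m$, then $t$ tend to infinity. This proves (ii).

For fixed $\xi$, (A.4) tends to zero almost surely as $m\to\infty$. So (A.2) gives $\limsup_{\eta\to0}\mathrm E_\eta e^{tY}\le A(W)$ for every $t$. By Markov's inequality,

$$\text{almost surely, the conditional law of $Y$ tends to the point mass at zero as }\eta\to0. \tag{A.5}$$

This argument applies to every centred Gaussian measure of infinite rank.

(iii) Let $H$ be a standard Gaussian vector in $\mathbb R^p$, with density $\varphi$, independent of $Z\sim\gamma$. Put $\tilde Z=Z+DH$. Gaussian regression gives $H=\mathrm E(H\mid\tilde Z)+\zeta$, with $\zeta$ independent of $\tilde Z$. The coordinates of $\mathrm E(H\mid \tilde Z)$ are functionals of the type $\Lambda_\xi$ for the law of $\tilde Z$.

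Apply (A.5) to that law. For almost every $x$, the law of $H$ given $\|\tilde Z-x\|\le\eta$ converges weakly to the law of $H$ given $\tilde Z=x$.

We now identify the latter. If $h$ is in the support of $\zeta$, then $(h,0)$ belongs to the Cameron–Martin space of $(H,\tilde Z)$. This space is $\{(h,Dh+\xi):h\in\mathbb R^p,\ \xi\in\mathbb H_0\}$, so $h\in\mathcal V$. The component of $H$ orthogonal to $\mathcal V$ is therefore a function of $\tilde Z$. The law of the other component follows from the Cameron–Martin and Bayes formulas. At $x=W+Dh_0$, for almost every $(W,h_0)$, the conditional law of $H-h_0$ is proportional to $\varphi(h_0+h)N_W(dh)$.

Conditioning on the ball gives instead a law proportional to $\varphi(h_0+h)\nu_\eta(dh)$. By Fubini's theorem, we may fix $h_0$ so that the convergence holds for almost every $W$. Dividing by $\varphi(h_0+h)$, we find that suitable multiples $m_\eta$ of $\nu_\eta$ converge vaguely to $N_W$.

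It remains to exclude escape of mass. Let $B=\{|h|\le r\}$, $F=\{r\le|h|\le3r\}$ and $F_j=\{jr\le|h|\le(j+1)r\}$. For $j\ge2$, one has $(2/j)F_j+(1-2/j)B\subset F$. Since $m_\eta$ is log-concave,

$$m_\eta(F_j)\le m_\eta(B)\,\{m_\eta(F)/m_\eta(B)\}^{j/2}.$$

The ratio in braces is arbitrarily small when $r$ is large and then $\eta$ is small. Summing over $j$ completes the proof. ∎

**Proof of Theorem 1.** Write $t=\theta-\theta_0$. Let $(1+g_\theta)^2$, with $g_\theta\ge-1$, be the density with respect to $P_0$ of the absolutely continuous part of $P_\theta$. By (R1), $2g_\theta=t^\top\dot\ell+o(|t|)$ in $L^2(P_0)$, and the singular part has mass $o(|t|^2)$. It follows that $\int g_\theta\, dP_0=O(|t|^2)$ and

$$\mu(P_\theta)-\mu(P_0)=2\,T\Big(g_\theta-\int g_\theta\,dP_0\Big)+O(|t|^2). \tag{A.6}$$

Since $T$ is injective and $I$ is nonsingular, $\rho(P_\theta,P_0)\asymp|t|$ near $\theta_0$. Also $\|P_\theta-P_0\|_{\rm TV}=O(|t|)$. Together with (R2), a maximal coupling gives condition (B.1) of Lemma 1.

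Take $c$ and $W$ from Lemma 1, and $\delta$ from Lemma 2. Put $\eta=\sqrt n\epsilon$ and $h=\sqrt n\,t$. All estimates below are uniform in $n^{-\delta}\le\eta\le\eta_n$.

Fix $r>0$. For $|h|\le r$, (A.6) gives $\xi_{P_\theta}=\xi^{(n)}_h+O(n^{-1/2})$, where $\xi_h^{(n)}\to T(h^\top\dot\ell)$ in $\mathbb H_0$, uniformly in $h$. By Lemmas 1 and 2, the ratio $a_n(P_\theta,\epsilon)/G(W,\eta)$ lies between the two quantities

$$\{1+o_P(1)\}\,R\big(\xi_h^{(n)},\eta\pm2n^{-c}\big)+o_P(1),$$

with error terms that do not depend on $h$. By Proposition 2(ii) and (B.3), both differ from

$$\mathcal L_n(h)=\exp(h^\top\Delta_n-h^\top Ih/2)$$

by $o_P(1)$, for each fixed $h$.

To integrate over $h$, note that (2) and (A.1) give, for $\xi\in\mathbb H_0$,

$$\sup_\eta R(\xi,\eta)\le A(W)\sup_{N\ge0}\exp\Big(\sum_{i\le N}\xi_iW_i\Big).$$

By Doob's inequality, the second factor has second moment at most $4e^{2|\xi|_0^2}$. Restrict to events on which $A(W)$ and $|\Delta_n|$ are bounded. Uniform integrability and Fubini's theorem then give

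$$\sup_{\epsilon\in\mathcal E_n}\int_{|h|\le r}\Big|\frac{a_n(P_\theta,\epsilon)}{G(W,\eta)}\,\pi(\theta)-\mathcal L_n(h)\pi(\theta_0)\Big|\,dh\to0\quad\text{in probability.}$$

For the remaining parameters, Lemmas 1 and 2 and Proposition 2(i) show that

$$\sup_{\epsilon\in\mathcal E_n}n^{p/2}\int_{|h|>r}\frac{a_n(P_\theta,\epsilon)}{G(W,\eta)}\,\Pi(d\theta)\le O_P(1)\,n^{p/2}\int_{|h|>r}e^{-n\rho(P_\theta,P_0)^2/8}\,\Pi(d\theta)+o_P(1).$$

The $O_P(1)$ term is uniform in $r$. By (R2), (R3) and the local lower bound on $\rho$, the factor multiplying it tends to zero when $n$ and then $r$ tend to infinity. Normalizing proves the theorem. ∎

**Proof of Proposition 3.** Let $j_k(x)$ maximize $\theta^0_{jk}x_j$ over $j$. It is unique outside finitely many hyperplanes. For any $d\times K_0$ matrix $h$, put

$$\dot L_h(x)=\sum_kh_{j_k(x),k}\;x_{j_k(x)},\qquad Dh=-C_0\dot L_h .$$

The remainder $L_{\theta_0+h}-L_{\theta_0}-\dot L_h$ is $O(|h||x|)$. It vanishes unless $x$ lies within $O(|h||x|)$ of one of these hyperplanes. Since $du=e^{-|x|_1}dx$, its $L^2(du)$ norm is $O(|h|^{3/2})$. Linearizing the exponential in (3) adds an error $O(|h|^2)$. This proves the expansion.

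Suppose that $Dh=Tf$. The function $u\mapsto\int_{[0,u]}f\,dP_0$ is continuous. Hence $\dot L_h$ agrees, off the hyperplanes, with a continuous function on $(0,\infty)^d$.

Fix $k$ and let $x^*_j=1/\theta^0_{jk}$. For $l\ne k$, the numbers $\theta^0_{jl}x_j^*$ are not all equal. Near $x^*$, the $l$th term of $\dot L_h$ therefore omits at least one variable. Its $d$-fold difference over any small box around $x^*$ is zero.

For the $k$th term, use the coordinates $y_j=\theta^0_{jk}x_j$ and put $\tau_j=h_{jk}/\theta^0_{jk}$. Take a small box $\prod_j[y_j^-,y_j^+]$, with $y_j^-<1<y_j^+$ and no vertex on the hyperplanes. Grouping the vertices by their largest coordinate, we find that the $d$-fold difference of $\dot L_h$ is

$$(-1)^{d-1}(\tau_iy_i^+-\tau_jy_j^-),\qquad i=\arg\min_m y_m^+,\quad j=\arg\max_m y_m^-. \tag{A.7}$$

Any pair $(i,j)$ can be obtained with arbitrarily small boxes. Continuity then forces $\tau_i=\tau_j$, so $h_k$ is proportional to $\theta_k^0$. If $Dh=0$, (A.7) further forces $h_k=0$. Thus $h\mapsto\dot L_h$ is injective on all $d\times K_0$ matrices, and $Dh\in\mathbb H_0$ with $h\in\mathbb R^p$ implies $h\in\mathcal V$.

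Conversely, multiplying column $k$ by $1+t_k$ amounts to giving $E_k$ the rate $1+t_k$. This is a regular exponential family, with score $\sum_kt_k(1-E_k)$. Differentiability in quadratic mean is preserved by measurable maps, the score being replaced by its conditional expectation [11]. Differentiating $\mathrm E\Phi(U)$ then gives $Dh=T\dot\ell_h$. ∎

**Proof of Proposition 4.** Copulas are Lipschitz, so

$$\|C-C_0\|_\infty=O\{\rho(C,C_0)^{2\kappa}\}. \tag{A.8}$$

Suppose that $\rho(C_\theta,C_0)\le r$, with $r$ small. No constant below depends on $K$. Choose disjoint, narrow, open convex cones $\Gamma_1,\dots,\Gamma_{K_0}$ in $(0,\infty)^d$ containing the true columns.

*Step 1: each cone carries mass.* The spectral measure of $C_\theta$ puts mass $|\theta_k|_1$ at the point $\theta_k/|\theta_k|_1$ of the simplex. Its total mass is $d$. An extreme-value copula determines its spectral measure [22, Chapter 5] and depends continuously on it. By weak compactness, the inverse map is continuous too.

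So there is $c_0>0$ such that, for small $r$, the columns lying in each $\Gamma_l$ sum to a vector whose entries are all at least $c_0$. In particular $K\ge K_0$.

Let $k_l$ be the first index of a column in $\Gamma_l$, and call these $K_0$ columns *selected*. Put $m=\max_lk_l$. The remaining stick lengths $z_{jk}=\sum_{i>k}\theta_{ji}$ are at least $c_0$ for $k<m$. The prior density of the first $m'=\min(m,K-1)$ columns is $\prod_j\prod_{k\le m'}z_{j,k-1}^{-1}$, and is thus at most $c_0^{-dm}$.

*Step 2: the selected columns are nearly determined by the others.* Consider two such matrices $\theta,\theta'$ with the same selected indices and the same unselected columns. Let $h$ be the difference of their selected columns.

Along the segment from $\theta'$ to $\theta$, each selected column stays in its cone. Its maximizing index therefore equals $j_l(x)$ outside a subset of $[0,1]^d$ whose volume is small when the cones are narrow. Integrate along the segment and use the injectivity of $h\mapsto\dot L_h$. For narrow enough cones,

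$$\|L_\theta-L_{\theta'}\|_{L^2([0,1]^d,\,dx)}\ge \text{const}\cdot|h| .$$

Both functions are bounded by $d$ on this cube, so the left-hand side is $O\{\rho(C_\theta,C_{\theta'})\}$. Hence $|h|=O(r)$.

*Step 3: every column lies in a thin set.* The convex function $t\mapsto L_\theta(t,1-t,0,\dots,0)$ is at most one on $[0,1]$. By (A.8), it is uniformly within $O(r^{2\kappa})$ of the corresponding function for $\theta_0$. Let $\mathcal T$ consist of $0$, $1$ and the kinks of the latter.

Column $k$ creates a jump in slope of size $\theta_{1k}+\theta_{2k}$ at $\theta_{2k}/(\theta_{1k}+\theta_{2k})$. Take the symmetric second difference at this point, with step equal to its distance from $\mathcal T$. That of the true function is zero, and hence

$$\min_{t\in\mathcal T}|t\theta_{1k}-(1-t)\theta_{2k}|=O(r^{2\kappa}).$$

This bound is trivial when $\theta_{1k}=\theta_{2k}=0$.

*Step 4: integration.* Fix $K>K_0$ and the selected indices. After a volume-preserving linear change of the first $m'$ columns, we may integrate over:

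- (a) the $K_0-1$ selected columns other than column $m$;
- (b) the $m-K_0$ unselected columns preceding column $m$;
- (c) if $m<K$, the vector $(z_{jm})_j\in[0,1]^d$ and the later variables $a_{jk}$.

Groups (b) and (c) determine all unselected columns. By Step 2, group (a) is then confined to volume $O(r^p)$.

If $m>K_0$, apply Step 3 to the first column of group (b). In each row, the other entries of (b) lie in a simplex. So (b) is confined to volume $O(r^{2\kappa})/\{(m-K_0-1)!\}^d$.

If $m=K_0$, apply Step 3 to column $m+1$, whose entries are $a_{j,m+1}z_{jm}$. Either $\min(a_{1,m+1},a_{2,m+1})\le r^\kappa$, or $(z_{jm})_j$ is confined to volume $O(r^\kappa)$. So (c) contributes $O(r^\kappa)$.

There are at most $m^{K_0}$ choices of selected indices with maximum $m$. The series $\sum_{m>K_0}m^{K_0}c_0^{-dm}/\{(m-K_0-1)!\}^d$ converges. The probability given $K$ is therefore $O(r^{p+\kappa})$, uniformly in $K>K_0$. ∎

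**Proof of Theorem 2.** We first check (B.1). Divide the cube into $N^d$ equal cells, and couple $C$ and $C_0$ maximally on these cells. This gives

$$\mathrm E|Y-Y'|_1\le d/N+d(2N)^d\|C-C_0\|_\infty .$$

Optimizing in $N$ and using (A.8) and Example 1 yields (B.1). Take $c$ in Lemma 1 so small that $pc<\kappa/2$, and $\delta$ from Lemma 2. The following estimates hold uniformly in $n^{-\delta}\le\eta=\sqrt n\epsilon\le\eta_n$, with probability tending to one.

Let $\bar G(\eta)=\int G(W-Dh,\eta)\,dh$. Restricting the integral to $\|Dh\|\le n^{-c}$ and using Lemma 2, we get

$$\bar G(\eta)\ge\text{const}\cdot n^{-pc}\,G(W,\eta)\ge \text{const}\cdot n^{-pc}e^{-n^{c/2}} .$$

Errors of size $e^{-n^c}$ are therefore negligible compared with $n^{-p/2}\bar G(\eta)$.

*The model $K=K_0$.* By Proposition 3(i), compactness and uniqueness of the spectral measure, $\rho(C_\theta,C_0)\asymp|\theta-\theta_0|$ once the columns are ordered. In the variable $h=\sqrt n(\theta-\theta_0)$, the set $\mathcal N_n$ of Lemma 1 thus lies between two balls with radii of order $n^{1/10}$.

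On this set, the prior density of the ordered parameter, including the factor $\Pi(K=K_0)$, is $\pi_0\{1+o(1)\}$ for some $\pi_0>0$. Moreover,

$$\|\xi_{C_\theta}-Dh\|=O(n^{-1/4}|h|^{3/2})=O(n^{-1/10}).$$

Up to $e^{-n^c}$, both $a_n(C_\theta,\epsilon)$ and $G(W-Dh,\eta)$ therefore lie between the two functions $G(W-Dh,\eta\pm2n^{-c})$. By Lemma 2, the integral of the difference of these two functions is $o\{\bar G(\eta)\}$.

Outside $\mathcal N_n$, the contribution of $a_n$ is negligible by Lemma 1. That of $G(W-Dh,\eta)$ is negligible by the Gaussian tail bound. Hence the unnormalized ABC law of $h$ on $\{K=K_0\}$ is

$$\pi_0\,n^{-p/2}\,\bar G(\eta)\,\{\nu_\eta+o(1)\}$$

in total variation. Proposition 2(iii) gives $\sup_{\eta\le\eta_n}d_{\rm BL}(\nu_\eta,N_W)\to0$ in probability. By Proposition 3(ii) and (B.3), $N_W$ has covariance $JI^{-1}J^\top$ and mean $JI^{-1}\Delta_n+o_P(1)$. This proves the second assertion.

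*The other models.* By Lemmas 1 and 2 and Propositions 2(i) and 4,

$$\int_{K\ne K_0}a_n\,d\Pi\le O_P(1)\,G(W,\eta)\int_{K\ne K_0}e^{-n\rho(C_\theta,C_0)^2/8}\,d\Pi+e^{-n^c}=O_P\big(n^{-(p+\kappa)/2}\big)\,G(W,\eta).$$

Dividing by the mass of $\{K=K_0\}$ gives $\sup_{\epsilon\in\mathcal E_n}\Pi_\epsilon(K\ne K_0)=O_P(n^{pc-\kappa/2})$, which tends to zero. ∎

**Proof of Corollary 1.** Let $\epsilon^*$ be the $(M+1)$th smallest distance. Let $\alpha^*$ be the conditional probability that a new simulation precedes the $(M+1)$th in the order of distances and marks. Then

$$\alpha_n(\epsilon^*-)\le\alpha^*\le\alpha_n(\epsilon^*),\qquad \alpha^*\sim\mathrm{Beta}(M+1,M'-M).$$

In particular, $\alpha^*=o_P(n^{-p/2})$ and $1/\alpha^*=O_P(n^B)$.

In both settings, for fixed $\eta\in(0,1)$, the set $\{\|\xi_P\|\le\eta/4\}$ has prior mass at least $c_\eta n^{-p/2}$, with $c_\eta>0$. Lemma 1 gives

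$$\alpha_n(\eta/\sqrt n)\ge c_\eta n^{-p/2}G(W,\eta/2)-e^{-n^c}.$$

Hence $\sqrt n\epsilon^*\to0$ in probability.

Projecting on $e_1,\dots,e_N$ shows that $\sup_yG(y,\eta)=O(\eta^N)$ for each $N$. By Lemma 1, with probability tending to one,

$$\alpha_n(n^{-1/2-\delta})\le\sup_yG(y,2n^{-\delta})+e^{-n^c}=O(n^{-N\delta})\quad\text{for every }N. \tag{A.9}$$

So $\epsilon^*$ is interior to $\mathcal E_n$ with probability tending to one, for a suitable deterministic $\eta_n\to0$. Finally, $\Pi^*$ is a mixture of $\Pi_{\epsilon^*}$ and the total variation limit of $\Pi_\epsilon$ as $\epsilon\uparrow\epsilon^*$. The uniformity in Theorems 1 and 2 gives the result. ∎

**Proof of Proposition 5.** Suppose that the conclusion fails. Along a subsequence, we can then fix values of the data and of the auxiliary randomness for which the total variation distance tends to zero, $\Delta_n\to\Delta$, and $n^{p/2}\alpha_n\to\alpha\in(0,\infty]$.

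Let $\beta_n(h)$ be the acceptance probability under $\theta_0+h/\sqrt n$. It is the power function of a test. By (R1), $\limsup_n|\beta_n(h)-\beta_n(h')|=O(|h-h'|)$, so a further subsequence converges pointwise. A limit of power functions is a power function in the limiting Gaussian experiment [25, Theorem 15.1]. It thus equals $\psi*\varphi_I$, where $0\le\psi\le1$ and $\varphi_I$ is the density of $N(0,I^{-1})$.

The density of the accepted $h$ converges, locally boundedly, to $\pi(\theta_0)(\psi*\varphi_I)/\alpha$. This must equal $\varphi_I(\cdot-I^{-1}\Delta)$. So $\alpha$ is finite, $\psi$ is integrable, and the Fourier transform of $\psi$ has constant nonzero modulus. This contradicts the Riemann–Lebesgue lemma. ∎

## Appendix B. Auxiliary results

Put $\xi_P=\sqrt n\{\mu(P)-\mu(P_0)\}$ and $\mathcal N_n=\{P:\|\xi_P\|\le n^{1/10}\}$.

**Lemma 1.** *Assume that, for some $a>0$, every $P$ in the model with $\rho(P,P_0)$ small enough admits a coupling $Y\sim P$, $Y'\sim P_0$ such that*

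$$\mathrm E\|\Phi(Y)-\Phi(Y')\|^2\le\rho(P,P_0)^a. \tag{B.1}$$

*For every sufficiently small $c\in(0,1/10)$, one can couple the data, for each $n$, with $W\sim\gamma$ so that the following holds with probability tending to one. For all $\eta\le1$ and $P\in\mathcal N_n$,*

$$G(W-\xi_P,\eta-n^{-c})-e^{-n^c}\le a_n(P,\eta/\sqrt n)\le G(W-\xi_P,\eta+n^{-c})+e^{-n^c}, \tag{B.2}$$

*while $a_n(P,\eta/\sqrt n)\le e^{-n^c}$ for $P\notin\mathcal N_n$. Moreover, for every $f\in L^2_0(P_0)$,*

$$n^{-1/2}\sum_{m\le n}f(U_m)-\Lambda_{Tf}(W)\to0\quad\text{in probability.} \tag{B.3}$$

**Proof.** We use two known bounds.

- Let $V_m$ be independent centred vectors in $\mathbb H$, with $\|V_m\|\le4$ and $\mathrm E\|V_m\|^2\le v$. Bernstein's inequality [20] gives
$$\Pr\Big(\Big\|n^{-1/2}\sum_{m\le n}V_m\Big\|>t\Big)\le2\exp\{-t^2/(2v+4t/\sqrt n)\}.$$
- Let $S$ be a sum of independent centred vectors in $\mathbb R^N$, each bounded by $\tau$. By Zaitsev's inequality [27] and Strassen's theorem, $S$ can be coupled with a centred Gaussian vector $S'$ of the same covariance so that, for absolute constants $c_1,c_2>0$,
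$$\Pr(|S-S'|>t)\le c_1N^3\exp\{-c_2t/(N^3\tau)\}.$$

Projecting on the span of the centres of a covering, (D2) gives

$$\sum_{i>N}\lambda_i=O(N^{-b}). \tag{B.4}$$

Let $P\in\mathcal N_n$. We approximate $\sqrt n\{\mu(\hat Q_n)-\mu(P)\}$ in three steps.

First, use (B.1) to replace it by the corresponding normalized sum under $P_0$. Bernstein's inequality applies to the difference, with $v$ a negative power of $n$ that we may take to be at least $1/n$, and with $t=v^{1/4}$.

Second, project on $e_1,\dots,e_N$, where $N=\lfloor n^{1/24}\rfloor$. By (B.4), the same argument controls the discarded part. The corresponding part of $Z\sim\gamma$ is controlled by the Gaussian tail bound.

Third, apply Zaitsev's inequality with $\tau=2/\sqrt n$ and $t=n^{-1/4}$.

Gluing these couplings, we obtain $Z\sim\gamma$ within $n^{-c}/2$ of the normalized sum, except with probability $e^{-n^c}$. This holds uniformly on $\mathcal N_n$, for small $c$ and large $n$.

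The case $P=P_0$ couples $W_n=\sqrt n\{\mu(\hat P_n)-\mu(P_0)\}$ with $W$ in the same way. Now (B.2) follows from the triangle inequality. For $P\notin\mathcal N_n$, acceptance requires a normalized sum of norm at least $n^{1/10}-\|W_n\|-1$. Bernstein's inequality gives the stated bound.

Finally, the functions $T^*e_i/\sqrt{\lambda_i}$ form an orthonormal basis of $L_0^2(P_0)$, because $T$ is injective. For their finite linear combinations, (B.3) follows from $\|W_n-W\|\to0$. Both terms in (B.3) have variance $\int f^2dP_0$, so the general case follows by approximation. ∎

**Lemma 2.** *For every $c>0$, there is $\delta\in(0,c/2)$ such that, with probability tending to one and uniformly in $n^{-\delta}\le\eta\le1$,*

$$G(W,\eta)\ge e^{-n^{c/2}},\qquad \frac{G(W,\eta+2n^{-c})}{G(W,\eta-2n^{-c})}=1+o(1).$$

*The second assertion also holds for $\bar G(\eta)=\int G(W-Dh,\eta)\,dh$, for any injective linear map $D:\mathbb R^p\to\mathbb H$.*

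**Proof.** Take $\delta<\min(c/2,bc/6)$, $r=n^{-\delta}/8$ and $N=\lceil r^{-3/b}\rceil$. By (B.4) and Markov's inequality, the components of $W$ and of $Z\sim\gamma$ beyond the first $N$ coordinates have norm at most $r/4$, with probability tending to one.

If in addition $|Z_i-W_i|\le r/2$ for all $i\le N$, then $\|Z-W\|\le r$. Given $W$, these $N$ events are independent of each other and of the remaining component of $Z$. The $i$th has probability at least $re^{-W_i^2}/8$. Therefore

$$-\ln G(W,r)=O_P\{N\ln(1/r)\}=o_P(n^{c/2}).$$

The function $\ln G(W,\cdot)$ is concave and nonpositive. Its slope on $[4r,\infty)$ is thus $O(n^{\delta+c/2})=o(n^c)$, which proves the assertions on $G$.

By Prékopa's theorem, $\bar G$ is log-concave. It satisfies $\bar G(\eta)=O(\eta^p)$ and $\bar G(2r)\ge\text{const}\cdot r^pG(W,r)$. The same slope bound follows. ∎
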